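# PEARL-FRAC: THE EXACT COMMUNICATION COST OF PLAYER DRIFT IN MULTIPLAYER FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Yoon & Loizou (2025) proposed PEARL-Prox to remove *player drift* from multiplayer federated learning (MpFL). It asks every player to solve a strongly regularized problem accurately. We study what the server can do when players instead respond greedily, stop early, or compress their updates. We measure drift by the relative error $\delta$ between the players' rescaled updates and their gradients. The best guarantees we know of for strongly monotone games require $\delta=\mathcal O(\kappa^{-1/2})$, where $\kappa$ is the condition number. We show that every $\delta<1$ can be handled, and that for each $\delta\in(0,1)$ the optimal number of communication rounds at high accuracy is
$$\Theta\big(\kappa^{\pi/(2\arccos\delta)}\log\epsilon^{-1}\big).$$
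The upper bound is attained by PEARL-Frac, which spreads the proximal term over past actions with the weights of a fractional derivative. The lower bound holds for all randomized servers. As a consequence, even fully greedy players can be led to the equilibrium at a dimension-free linear rate.

## 1 INTRODUCTION

In MpFL (Yoon et al., 2025), the clients are players of a game, and each improves its own objective between synchronizations. When the players optimize too greedily, the joint dynamics can diverge. PEARL-Prox (Yoon & Loizou, 2025) prevents this by changing what they optimize. Its regularizer is so strong that an accurate local solution is nearly a gradient step.

This remedy depends on the players' cooperation. A self-interested player may drop the regularizer, a slow one may stop early, and one with a poor connection may send only a few coordinates. In each case the update deviates from a gradient step by a constant fraction of its length, and the deviation need not average out. Gradient descent on a convex function survives such errors. In a game, however, the gradient can be almost orthogonal to the direction of the equilibrium, so a small deviation can turn an inward spiral outward at every step size.

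We therefore ask how much drift the server can correct without controlling the local subroutines, and at what cost. We answer both questions for strongly monotone games.

### 1.1 MAIN CONTRIBUTIONS

Throughout, let
$$\gamma(\delta)=\frac{\pi}{2\arccos\delta}.$$
For example, $\gamma(0)=1$, $\gamma(1/2)=3/2$ and $\gamma(1/\sqrt2)=2$.

⋄ **PEARL-Frac resolves every drift level below one.** We propose the *Per-Player Local Fractional Algorithm* (PEARL-Frac). It converges linearly under arbitrary, adaptively chosen errors of relative size $\delta<1$ (Theorem 4.5). At $\delta=1$ the players may report zero, and no algorithm works.

⋄ **Optimal communication complexity.** PEARL-Frac needs $\mathcal O_\delta(\kappa^{\gamma(\delta)}\log(\kappa/\epsilon))$ rounds (Theorem 4.7). Every randomized server needs $\Omega_\delta(\kappa^{\gamma(\delta)}\log(1/\epsilon))$ rounds (Theorem 5.1). These bounds match for $\epsilon\le1/\kappa$.

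⋄ **Consequences for other setups.**

- Greedy players whose local problems have condition number $\chi$ can be coordinated in $\mathcal O_\chi(\kappa^{\sqrt\chi}\log(\kappa/\epsilon))$ rounds.
- In merely monotone games, the optimal cost of a relative residual $\epsilon$ is $\tilde\Theta_\delta(\epsilon^{-\gamma(\delta)})$.
- In potential games, a number of rounds sublinear in $\kappa$ remains possible for every $\delta<1$.

Subscripts indicate what the constants depend on, and a tilde hides polylogarithmic factors.

## 2 MPFL: FORMULATION AND RELATED RESULTS

### 2.1 FORMULATION AND NOTATIONS

Player $i\in[n]$ controls $x_i\in\mathbb R^{d_i}$ and minimizes $f_i(x_i;x_{-i})$, which is convex and differentiable in $x_i$. Write $x=(x_1,\dots,x_n)$, $F_i=\nabla_{x_i}f_i$ and $F=(F_1,\dots,F_n)$. The equilibria are the zeros of $F$. The game is *$\mu$-strongly monotone* if
$$\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2\quad\text{for all }x,y,$$
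and *monotone* if this holds with $\mu=0$.

In round $p$, the server broadcasts $x^p$. Player $i$ runs any local subroutine and returns an action $y_i^p$. The server forms the *report*
$$g_i^p=\rho_i(x_i^p-y_i^p),$$
where $\rho_i>0$ is a fixed scale, and chooses $x^{p+1}$ from the reports received so far. Accuracy $\epsilon$ after $R$ rounds means $\mathbb E\|x^R-x^\star\|^2\le\epsilon\|x^0-x^\star\|^2$.

### 2.2 CLOSELY RELATED RESULTS: SIMILARITIES AND DIFFERENCES

**Inexact PEARL-Prox.** Yoon & Loizou (2025, Theorem 4.7) allow squared proximal errors up to $\|F_i\|^2/(4\lambda\ell)$, where $\lambda$ is the regularization parameter and $\ell$ the star-cocoercivity constant. That tolerance needs to be reduced: for $\lambda\ge4\ell$, their Lemma 4.6 shows that it admits players who never move. Their proof omits the relative part of one error term. Restoring it gives a tolerated relative error of order $\sqrt{\mu/\ell}$.

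**Relative-error oracles.** Vasin et al. (2025) show that the critical relative error for extragradient on strongly monotone problems is $\Theta(\kappa^{-1/2})$. For convex minimization, Vasin & Gasnikov (2026) use affine corrupted oracles and potential theory to show that a fixed relative error rules out the classical accelerated rate. Our lower bound also starts from an affine corrupted oracle.

**Methods that observe their errors.** Hybrid proximal methods (Solodov & Svaiter, 1999) tolerate constant relative errors in a subproblem, but use an exact operator value to correct them. Error feedback (Stich et al., 2018) likewise requires knowledge of the error. Our server has neither.

**Best-response dynamics.** Linear rates for proximal best responses are known under contraction assumptions (Lei et al., 2020). Strong monotonicity alone does not make damping sufficient, since continuous-time best-response dynamics can have attracting periodic orbits (*Continuous Best-Response Dynamics in Concave Games*, 2026, Theorem 9.5).

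## 3 MEASURING PLAYER DRIFT

**Definition 3.1.** The reports have *drift level* $\delta$ if, in every round,
$$\mathbb E\|g^p-F(x^p)\|^2\le\delta^2\,\mathbb E\|F(x^p)\|^2 .$$

The errors may be biased and may depend on the entire history. It suffices that each player satisfies the corresponding inequality for its own block. For instance, keeping the largest $k$ of $d_i$ gradient coordinates gives $\delta^2=1-k/d_i$. Self-interested local optimization also has drift level below one.

**Proposition 3.2.** Let $h=f_i(\cdot;x_{-i}^p)+\frac{\lambda_i}2\|\cdot-x_i^p\|^2$, where $\lambda_i\ge0$. Suppose $h$ is $m_i$-strongly convex and $M_i$-smooth, with $M_i/m_i\le\chi$.

(a) If $y_i^p$ minimizes $h$, the scale $\rho_i=2m_iM_i/(m_i+M_i)$ gives drift level $(\chi-1)/(\chi+1)$.

(b) If $h(x_i^p)-h(y_i^p)\ge\vartheta\,(h(x_i^p)-\min h)$ for some $\vartheta\in(0,1]$, the scale $\rho_i=m_i$ gives drift level $\sqrt{1-\vartheta/\chi}$.

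With $\lambda_i=0$, part (a) describes greedy players. Part (b) covers any player who secures a fixed fraction of the available improvement.

**Smaller steps do not correct drift.** Consider the minimax game $\frac\mu2x_1^2+x_1x_2-\frac\mu2x_2^2$, whose condition number is $\kappa=\sqrt{1+\mu^2}/\mu$. The report $g=(x_2,-x_1)$ has drift level only $1/\kappa$. It is orthogonal to $x$, so no step along it reduces the distance to the equilibrium.

## 4 PEARL-Frac: ALGORITHM DESIGN AND ANALYSIS

Define coefficients $a_k$ by $(1-z)^\alpha=1-\sum_{k\ge1}a_kz^k$. Equivalently, $a_1=\alpha$ and $a_{k+1}=\frac{k-\alpha}{k+1}a_k$. For $0<\alpha\le1$, they are nonnegative and nonincreasing, and they sum to one.

---
**Algorithm 1** Per-Player Local Fractional Algorithm (PEARL-Frac)

**Input:** Order $\alpha$, regularization $\lambda>0$, forgetting rate $\beta\in(0,1)$, correction $c\ge0$, number of rounds $R$

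Set $r=1-\beta$, $b_1=(\alpha-c)r$, and $b_k=a_kr^k$ for $k\ge2$. Set $x^p=x^0$ for $p<0$.

**for** $p=0,\dots,R-1$ **do**

1. The server broadcasts $x^p$ and collects the reports $g_i^p$.
2. For each $i$, it sets
$$x_i^{p+1}=\arg\min_{x_i}\ \langle g_i^p,x_i\rangle+\frac\lambda2\sum_{k\ge1}b_k\|x_i-x_i^{p+1-k}\|^2 .$$

**Output:** $x^R$

---

For all parameters used below, $\sum_kb_k>0$. The update is thus an explicit step from a weighted average of past actions. The correction $c$ is needed only to remove logarithmic factors in Section 4.3.

The order $\alpha$ trades speed for robustness. A monotone linear operator has eigenvalues with argument at most $\pi/2$ in absolute value, and drift can add $\arcsin\delta$. Dynamics of order $\alpha$ tolerate arguments below $\pi-\alpha\pi/2$ and take time about $\kappa^{1/\alpha}$. This suggests $\alpha=1/\gamma(\delta)$. We prove that this prediction holds for nonlinear games and arbitrary errors.

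### 4.1 THEORETICAL ASSUMPTIONS

**Assumption 4.1.** $F$ is monotone and $L$-Lipschitz, and $F(x^\star)=0$.

**Assumption 4.2.** For some $\mu>0$ and all $x$, $\|F(x)\|\ge\mu\|x-x^\star\|$. We write $\kappa=L/\mu$.

Assumption 4.2 follows from strong or quasi-strong monotonicity, and also holds in nonsingular bilinear games. Unlike the analysis of PEARL-Prox, ours needs monotonicity between arbitrary pairs of points.

**Assumption 4.3.** For some $\delta\in[0,1)$ and numbers $\sigma_p\ge0$,
$$\big(\mathbb E\|g^p-F(x^p)\|^2\big)^{1/2}\le\delta\big(\mathbb E\|F(x^p)\|^2\big)^{1/2}+\sigma_p .$$

### 4.2 CONVERGENCE AT EVERY DRIFT LEVEL

Put $u^p=x^p-x^\star$ and $F^p=F(x^p)$ for $p\ge0$. In the analysis, these and all other sequences apart from $x^p$ are extended by zero to $p<0$. Define
$$(By)^p=y^{p-1},\qquad \|y\|_{[R]}^2=\sum_{p=0}^Rr^{-p}\|y^p\|^2,\qquad v=\lambda(1-rB)^\alpha u .$$
The following lemma says that the fractional derivative $v$ of a trajectory can never nearly cancel the gradients along it.

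**Lemma 4.4.** Suppose Assumption 4.1 holds, and consider either of two cases:

- **(M)** $0<\alpha<1$ and $\theta=\alpha/2$.
- **(P)** $F=\nabla\Phi$ for a convex $\Phi$, $1<\alpha<3/2$ and $\theta=\alpha-1$.

Let $\Gamma=\cos(\pi\theta)$. For all $\lambda>0$, $r\in(0,1)$ and arbitrary points $x^0,\dots,x^R$,
$$\Gamma\|F\|_{[R]}\le\|F+v\|_{[R]} .$$
In case (P), also $\|(1-B)F\|_{[R]}^2\le\frac{L}{2r\Gamma\lambda}\|F+v\|_{[R]}^2$.

Along PEARL-Frac, $F+v$ consists of the reporting error, an initial term and small remainders. Convergence therefore follows when $\delta<\Gamma$.

**Theorem 4.5.** Suppose Assumptions 4.1–4.3 hold. Choose $\alpha\in(0,1)$ with $\eta=\cos(\pi\alpha/2)-\delta>0$, and let
$$\lambda\ge20L/\eta,\qquad 0\le c\le\eta/20,\qquad\beta^\alpha\le\eta\mu/(10\lambda).$$
Then PEARL-Frac satisfies
$$\sum_{p=0}^Rr^{R-p}\,\mathbb E\|F(x^p)\|^2\le\frac{11}{\eta^2}\left(\frac{\lambda^2}{\beta}\,r^R\|x^0-x^\star\|^2+\sum_{p=0}^{R-1}r^{R-p}\sigma_p^2\right).\tag{1}$$

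When $\sigma_p\equiv0$, the last iterate converges linearly. When $\sigma_p\le\sigma$, an iterate sampled with probability proportional to $r^{-p}$ has asymptotic residual $\mathcal O(\sigma/\eta)$. This lets us dispense with Assumption 4.2.

**Corollary 4.6.** Suppose Assumption 4.1 holds and the drift level is $\delta<1$. For $\epsilon\in(0,1/10)$, a regularized run of PEARL-Frac finds $\hat x$ with
$$\big(\mathbb E\|F(\hat x)\|^2\big)^{1/2}\le\epsilon L\|x^0-x^\star\|$$
in $\tilde{\mathcal O}_\delta(\epsilon^{-\gamma(\delta)})$ rounds.

### 4.3 THE CRITICAL ORDER AND COMMUNICATION EFFICIENCY

Theorem 4.5 requires $\alpha<1/\gamma(\delta)$. Strong monotonicity and the correction $c$ allow equality.

**Theorem 4.7.** Let $\delta\in(0,1)$ and $\alpha=1/\gamma(\delta)$. There are positive constants $c,c_1,c_2,C$, depending only on $\delta$, with the following property. Suppose $F$ is $\mu$-strongly monotone and $L$-Lipschitz, and the drift level is $\delta$. Then PEARL-Frac with correction $c$, $\lambda=L/c_1$ and $\beta=(c_1c_2/\kappa)^{\gamma(\delta)}$ satisfies
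$$\mathbb E\|x^R-x^\star\|^2\le\frac{C\kappa^4}{\beta}(1-\beta)^R\|x^0-x^\star\|^2 .$$
In particular, it reaches accuracy $\epsilon$ in $\mathcal O_\delta(\kappa^{\gamma(\delta)}\log(\kappa/\epsilon))$ rounds.

**Corollary 4.8 (Greedy players).** Suppose $F$ is $\mu$-strongly monotone and $L$-Lipschitz. Suppose each $f_i(\cdot;x_{-i})$ is $m_i$-strongly convex and $M_i$-smooth, with $M_i/m_i\le\chi$ and $\chi>1$. If every player returns an exact, unregularized best response, PEARL-Frac reaches accuracy $\epsilon$ in $\mathcal O_\chi(\kappa^{\gamma}\log(\kappa/\epsilon))$ rounds, where
$$\gamma=\frac{\pi}{4\arctan(\chi^{-1/2})}\le\sqrt\chi .$$

This follows from Proposition 3.2(a) and Theorem 4.7, using $\arccos\frac{\chi-1}{\chi+1}=2\arctan(\chi^{-1/2})$ and $\arctan t\ge\pi t/4$ on $[0,1]$. One can always take $m_i=\mu$ and $M_i=L$. Hence the server alone can resolve player drift in every Lipschitz strongly monotone game.

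### 4.4 ACCELERATION IN POTENTIAL GAMES

The personalized and vertical FL examples of Yoon & Loizou (2025) are potential games. For a convex potential we can take $\alpha>1$. The weights $b_k$ with $k\ge2$ are then negative and act as momentum.

**Theorem 4.9.** Suppose Assumptions 4.1–4.3 hold and $F=\nabla\Phi$. Choose $\alpha\in(1,3/2)$ with $\eta=\cos(\pi(\alpha-1))-\delta>0$. If
$$\lambda\ge25L/\eta^2,\qquad c=0,\qquad\beta^\alpha\le\eta\mu/(10\lambda),$$
then (1) holds.

For large $\kappa$, take $1/\alpha=\pi/(\pi+\arccos\delta)+1/\log\kappa$, so that $\eta=\Omega_\delta(1/\log\kappa)$. With $\sigma_p\equiv0$, the number of rounds is
$$\tilde{\mathcal O}_\delta\big(\kappa^{\pi/(\pi+\arccos\delta)}\big)\cdot\log(1/\epsilon).$$
This exponent is below one for every $\delta<1$. We do not claim that it is optimal.

## 5 A MATCHING LOWER BOUND

A *server algorithm* starts at $x^0=0$ and chooses each later point as an arbitrary measurable function of the earlier reports and a random seed. We make no span assumption.

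**Theorem 5.1.** Let $\delta\in(0,1)$, $\bar\delta=\sqrt{1-\delta^2}$, $\kappa\ge12/\bar\delta$ and $R\ge1$. In a sufficiently high dimension, every server algorithm admits a two-player zero-sum quadratic game and reports of drift level $\delta$ such that, with probability at least $9/10$,
$$\|x^R-x^\star\|^2\ge\frac14\exp\left(-8R\Big(\frac{6}{\bar\delta\kappa}\Big)^{\gamma(\delta)}\right)\|x^0-x^\star\|^2 .$$
The game can be chosen in either of two ways:

(a) It is $\mu$-strongly monotone and $L$-Lipschitz, with $L/\mu=\kappa$.

(b) It is bilinear and satisfies Assumptions 4.1–4.2 with $L/\mu=\kappa$. Moreover, each player satisfies $\|g_i^p-F_i(x^p)\|\le\delta\|F_i(x^p)\|$.

Part (a) matches Theorem 4.7. In part (b), take $\kappa=12R^{1/\gamma(\delta)}/\bar\delta$. This gives $\|F(x^R)\|=\Omega_\delta(L\|x^0-x^\star\|R^{-1/\gamma(\delta)})$, which matches Corollary 4.6 up to logarithms.

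## 6 CONCLUSION

A server with memory can correct any drift level below one. In strongly monotone games, this changes the exponent of the condition number from $1$ to exactly $\pi/(2\arccos\delta)$.

The lower bound concerns servers that know only the drift level, so particular local subroutines may permit faster rates. We have not determined the optimal exponent for potential games, or for strongly monotone games when the error bound is imposed separately on each player. PEARL-Frac also stores its past iterates and uses bounds on $\mu$, $L$ and $\delta$. Removing these requirements is left open.

## A FURTHER DISCUSSION OF RELATED WORK

**Fractional dynamics.** The coefficients $a_k$ are the Grünwald–Letnikov weights; see Lubich (1986). The eigenvalue criterion that motivates Section 4 is due to Matignon (1996). It concerns a fixed linear system and is not used in our proofs.

**Multipliers.** Our upper bounds use multipliers of Zames–Falb type (1968), with exponential weights as in Lessard et al. (2016). The passage to a finite horizon is a continuity argument in the manner of Megretski & Rantzer (1997). Testing an evolution equation against a phase rotation in time goes back to Kaplan (1966). Our argument rests on matching the modulus of the multiplier to that of the algorithm's filter. Their quotient is then unitary, so the errors are not amplified.

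**Lower bounds.** Our hard game is a fractional version of the classical chain construction (Nesterov, 2004), guided by the spectral viewpoint of Azizian et al. (2020). We hide its directions at random, following Woodworth & Srebro (2016).

## B MISSING PROOFS FOR SECTIONS 3 AND 4

### B.1 PROOF OF PROPOSITION 3.2

Let $G=\nabla h(x_i^p)=F_i(x^p)$ and $\Delta=x_i^p-y_i^p$, and drop the index $i$ from $m_i$, $M_i$ and $\rho_i$.

In (a), $\nabla h(y_i^p)=0$. The standard inequality for smooth strongly convex functions (Nesterov, 2004, Theorem 2.1.12) gives
$$\langle G,\Delta\rangle\ge\frac{mM}{m+M}\|\Delta\|^2+\frac1{m+M}\|G\|^2 .$$
Expanding the square yields $\|\rho\Delta-G\|^2\le\big(\frac{M-m}{M+m}\big)^2\|G\|^2$.

In (b), smoothness gives $h(x_i^p)-\min h\ge\|G\|^2/(2M)$. By strong convexity,
$$\langle G,\Delta\rangle\ge h(x_i^p)-h(y_i^p)+\frac m2\|\Delta\|^2\ge\frac{\vartheta}{2M}\|G\|^2+\frac m2\|\Delta\|^2 .$$
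Hence $\|m\Delta-G\|^2\le(1-\vartheta m/M)\|G\|^2$. ∎

### B.2 PROOF OF LEMMA 4.4

Let $s=\sqrt r$. On the unit circle, define
$$\hat y(z)=\sum_ps^{-p}y^pz^p,\qquad w=1-sz,\qquad\psi=\arg w\in(-\pi/2,\pi/2).$$
Integrals are taken with respect to normalized arc length. Parseval's identity gives $\|y\|_{[\infty]}^2=\int\|\hat y\|^2$. The shift $B$ becomes multiplication by $z/s$, so $\hat v=\lambda w^\alpha\hat u$. We also have $|1-z/s|=|w|/s$.

If a power series $k$ has radius of convergence greater than $1/s$, then
$$\|k(B)y\|_{[R]}\le\max_{|z|=1}|k(z/s)|\;\|y\|_{[R]} .\tag{2}$$
To see this, set $y^p=0$ for $p>R$, which changes neither side, and apply Parseval's identity.

Let $V=e^{-2\mathrm i\theta\psi}$. Then $|V|=1$ and $\operatorname{Re}V\ge\Gamma$.

**Lemma B.1.** Suppose $\|u\|_{[\infty]}<\infty$, and let $\mathcal I=\operatorname{Re}\int\langle\hat F,V\hat v\rangle$.

- In case (M), $\mathcal I\ge0$. If $F$ is $\mu$-strongly monotone, then $\mathcal I\ge\frac\mu\lambda\int|w|^{-\alpha}\|\hat v\|^2$.
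- In case (P), $\mathcal I\ge\frac{\lambda r}{2L}\|(1-B)F\|_{[\infty]}^2$.

*Proof.* We have $V\hat v=\lambda m\hat u$, where
$$m(z)=(1-sz)^{\alpha-\theta}(1-s/z)^\theta=\sum_{k\in\mathbb Z}m_kz^k .$$
Both exponents lie in $(0,1]$. The two factors are therefore $1-\sum_{k\ge1}A_kz^k$ and $1-\sum_{k\ge1}A'_kz^{-k}$, where each coefficient sequence is nonnegative and nonincreasing, with sum at most one. For $k\ge1$,
$$m_k=-A_k+\sum_{j\ge1}A_{k+j}A'_j\le0,$$
and likewise $m_{-k}\le0$. The Laurent series converges absolutely for $s\le|z|\le1/s$, and $m(s)=m(1/s)=0$.

It follows that the matrix $M_{pq}=s^{-p-q}m_{p-q}$, indexed by $\mathbb Z$, has nonpositive off-diagonal entries and zero row and column sums. By Parseval's identity,
$$\frac{\mathcal I}\lambda=\sum_{p,q}M_{pq}\langle F^p,u^q\rangle=\sum_{p\ne q}|M_{pq}|\,\langle F^p,u^p-u^q\rangle .\tag{3}$$
These sums converge absolutely, because row $p$ and column $p$ each have absolute sum $2m_0r^{-p}$ and $\|F^p\|\le L\|u^p\|$. Note that $F^p=F(x^\star+u^p)$ also holds for $p<0$.

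In case (M), $m=|w|^\alpha$ on the circle and $M$ is symmetric. Thus (3) equals
$$\frac12\sum_{p\ne q}|M_{pq}|\,\langle F^p-F^q,u^p-u^q\rangle\ge0 .$$
Applying this to the monotone operator $F-\mu(\cdot-x^\star)$ gives $\mathcal I\ge\mu\lambda\int|w|^\alpha\|\hat u\|^2$, which is the second claim.

In case (P), put $\Phi^p=\Phi(x^\star+u^p)-\Phi(x^\star)\in[0,\frac L2\|u^p\|^2]$. Smoothness and convexity give
$$\langle F^p,u^p-u^q\rangle\ge\Phi^p-\Phi^q+\frac1{2L}\|F^p-F^q\|^2 .$$
The function values cancel in (3), since the row and column sums agree. Keep only the terms with $q=p-1$. Here $m_1=-s$, so $|M_{p,p-1}|=r^{1-p}$, and the claim follows. ∎

**Passing to a finite horizon.** For $t\in[0,1]$, let $(\mathrm S_t)$ be the statement that $\Gamma\|v\|_{[R]}\le\|v+tF\|_{[R]}$ for every $R$ and every trajectory. Clearly $(\mathrm S_0)$ holds. By (2),
$$\|F\|_{[R]}\le L\|u\|_{[R]}\le K\|v\|_{[R]},\qquad K=\frac{L}{\lambda(1-s)^\alpha}.$$

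Assume $(\mathrm S_t)$, and let $t\le t'\le\min\{1,\,t+\Gamma/(2K)\}$. Extend any $x^0,\dots,x^R$ by solving $v^p+t'F^p=0$ successively for $p>R$. Each equation is solvable because $\lambda\,\mathrm{Id}+t'F$ is Lipschitz and strongly monotone. For every $R'\ge R$,
$$\frac\Gamma2\|v\|_{[R']}\le\|v+t'F\|_{[R']}=\|v+t'F\|_{[R]} .$$
The extension therefore has finite norm, and Lemma B.1 gives
$$\Gamma\|v\|_{[\infty]}^2\le\operatorname{Re}\int\langle\hat v+t'\hat F,V\hat v\rangle\le\|v+t'F\|_{[R]}\,\|v\|_{[\infty]} .$$
This proves $(\mathrm S_{t'})$.

After finitely many steps we reach $t'=1$. For that extension,
$$\Gamma\|F\|_{[\infty]}^2+\mathcal I\le\operatorname{Re}\int\langle\hat F,V(\hat F+\hat v)\rangle\le\|F\|_{[\infty]}\,\|F+v\|_{[R]} .$$
The first assertion follows from $\mathcal I\ge0$. The same inequality gives $\mathcal I\le\|F+v\|_{[R]}^2/(4\Gamma)$, which with Lemma B.1 proves the second. ∎

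### B.3 PROOFS OF THEOREMS 4.5 AND 4.9

Since $\mu\le L$, the parameter conditions in either theorem imply $\beta\le\eta/39$. Hence $1/s\le1+\beta\le1+0.03\eta$.

Let $\nu=\beta^\alpha-c\beta\in[0,\beta^\alpha]$. The weights satisfy
$$\sum_{k\ge1}b_k(1-z^k)=(1-rz)^\alpha-c(1-rz)-\nu .$$
The update can thus be written as
$$v-\lambda c(1-rB)u-\lambda\nu u=-Bg+h,\qquad h^p=\lambda\Big(\sum_{k>p}b_k\Big)u^0 .\tag{4}$$
The term $h$ accounts for the constant initial history. We have $\sum_kb_k=1-\beta^\alpha-cr\in(0,1)$ and $\sum_{k\ge2}|a_k|=|1-\alpha|\le1$. Therefore $\|h^p\|\le\lambda r^p\|u^0\|$, and
$$\|h\|_{[\infty]}\le H:=\lambda\|u^0\|/\sqrt\beta .$$

Write $e=g-F$. By (2), (4) and Assumption 4.2,
$$\|F+v\|_{[R]}\le\|(1-B)F\|_{[R]}+\lambda c\|(1-rB)u\|_{[R]}+\frac\eta{10}\|F\|_{[R]}+\frac1s\|e\|_{[R-1]}+H .\tag{5}$$

In case (M), Lipschitz continuity and (2), with $|w|^{1-\alpha}\le2$, give
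$$\|(1-B)F\|_{[R]}\le L\|(1-B)u\|_{[R]}\le\frac{2L}{s\lambda}\|v\|_{[R]},\qquad\lambda\|(1-rB)u\|_{[R]}\le2\|v\|_{[R]} .$$
So the first two terms on the right of (5) sum to at most $0.21\eta\,(\|F\|_{[R]}+\|F+v\|_{[R]})$.

In case (P), the second term vanishes. By Lemma 4.4, the first is at most $\frac{\eta}{5\Gamma}\|F+v\|_{[R]}$.

In either case, move the multiple of $\|F+v\|_{[R]}$ to the left of (5) and apply Lemma 4.4. This yields, for every realization,
$$(\Gamma-0.52\eta)\|F\|_{[R]}\le s^{-1}\|e\|_{[R-1]}+H .$$
All second moments at a finite horizon are finite, by induction on the round. Since $\Gamma=\delta+\eta$, Assumption 4.3 and Minkowski's inequality give
$$0.45\eta\,\big(\mathbb E\|F\|_{[R]}^2\big)^{1/2}\le1.03\,\|\sigma\|_{[R-1]}+H .$$
Squaring and multiplying by $r^R$ proves (1). ∎

### B.4 PROOF OF COROLLARY 4.6

Set $1/\alpha=\gamma(\delta)+1/\log(1/\epsilon)$. Then $\eta=\cos(\pi\alpha/2)-\delta=\Omega_\delta(1/\log(1/\epsilon))$. Let
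$$D=\|x^0-x^\star\|,\qquad\mu=\eta\epsilon L/6,\qquad F_\mu(x)=F(x)+\mu(x-x^0).$$
The operator $F_\mu$ is $\mu$-strongly monotone and $2L$-Lipschitz. Its zero $x_\mu$ satisfies $\langle x^0-x_\mu,x_\mu-x^\star\rangle\ge0$, so $\|x_\mu-x^0\|\le D$. Monotonicity also gives $\|F(x)-F(x_\mu)\|\le\|F_\mu(x)\|$. Consequently,
$$\|F(x)\|\le\|F_\mu(x)\|+\mu D .\tag{6}$$
The modified reports $g^p+\mu(x^p-x^0)$ therefore satisfy Assumption 4.3 for $F_\mu$, with $\sigma_p=\mu D$.

Apply Theorem 4.5 with $\lambda=40L/\eta$, $c=0$, the largest permitted $\beta$, and
$$R=\Big\lceil\beta^{-1}\log\frac{\lambda^2}{\beta\mu^2}\Big\rceil=\tilde{\mathcal O}_\delta(\epsilon^{-\gamma(\delta)}).$$
Let $\hat x=x^p$ with probability proportional to $r^{-p}$, for $0\le p\le R$. By (1), $\mathbb E\|F_\mu(\hat x)\|^2\le22\mu^2D^2/\eta^2$. By (6), $(\mathbb E\|F(\hat x)\|^2)^{1/2}\le6\mu D/\eta=\epsilon LD$. ∎

### B.5 PROOF OF THEOREM 4.7

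Here $\cos(\pi\alpha/2)=\delta$. Put $\bar\delta=\sqrt{1-\delta^2}$ and
$$c=\frac{\delta(1-\delta)}{20},\quad c_2=\frac{\delta\bar\delta^2}{16},\quad w_0^\alpha=\frac{\delta^2\bar\delta^2c}{64},\quad\Lambda=\frac{200}{w_0^2},\quad c_1^2=\frac{\delta^2c}{4\Lambda}.$$
Note that $\beta^\alpha=c_2\mu/\lambda$.

Fix $R$, and continue the algorithm forever with exact reports from round $R$ on. We have $c,c_1\le\delta/20$ and $c_2\le\delta/10$. Theorem 4.5 therefore applies with relative error zero and margin $\eta=\delta$, if the finitely many errors are treated as additive. It shows that $\mathbb E\|F\|_{[\infty]}^2$ and $\mathbb E\|u\|_{[\infty]}^2$ are finite. For the rest of this proof, integrals also include expectation, and $X^2=\int\|\hat u\|^2$.

**Three inequalities.** On the unit circle, define
$$T=|w|^{1-\alpha}\le2,\qquad A=\frac\mu\lambda|w|^{-\alpha},\qquad\zeta=(1-\bar w)\big(1-cw^{1-\alpha}-\nu w^{-\alpha}\big).$$
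Since $s/z=1-\bar w$, equation (4) reads $\hat g=-\zeta\hat v+(s/z)\hat h$. The drift bound, Lemma B.1 and Lipschitz continuity between consecutive iterates give, respectively,
$$\int\|\hat F+\zeta\hat v\|^2\le\delta^2\int\|\hat F\|^2+2HLX+H^2,$$
$$\int A\|\hat v\|^2\le\operatorname{Re}\int\langle\hat F,V\hat v\rangle,\qquad\int|w|^2\|\hat F\|^2\le c_1^2\int T^2\|\hat v\|^2 .$$
Add these with weights $1$, $2\delta$ and $\Lambda$, and complete the square in $\hat F$. We obtain
$$\int N\|\hat v\|^2\le2HLX+H^2,\tag{7}$$
where
$$N=|\zeta|^2-\frac{|\zeta-\delta V|^2}{\bar\delta^2+\Lambda|w|^2}+2\delta A-\frac{\delta^2c}4T^2 .$$
We will show that $N\ge\delta A$ everywhere. Since $|w|\ge1-s\ge\beta/2$, we have $\nu|w|^{-\alpha}\le c_2A\le2$.

**The case $|w|\ge w_0$.** If $c_2A\le1/4$, then $|\zeta|\ge s(3/4-2c)\ge1/2$. Otherwise, $\delta A\ge4$. In both cases $|\zeta|^2+\delta A\ge1/4$. Also $|\zeta-\delta V|\le5$, so
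$$N\ge\frac14-\frac{25}{200}+\delta A-\delta^2c\ge\delta A .$$

**The case $|w|\le w_0$.** Write $\zeta=1-\xi$ and $\xi=cw^{1-\alpha}+\xi'$. Then $|\xi'|\le2|w|+c_2A\le6$. Let $N_0=|\zeta|^2-|\zeta-\delta V|^2/\bar\delta^2$. Expanding with $V=e^{-\mathrm i\alpha\psi}$ gives
$$\bar\delta^2N_0=2\delta(\cos\alpha\psi-\delta)-2\delta\operatorname{Re}\big(\xi(e^{\mathrm i\alpha\psi}-\delta)\big)-\delta^2|\xi|^2 .\tag{8}$$

The ratio $\sin(\alpha t)/\sin t$ increases on $(0,\pi/4]$, because $t\cot t$ decreases. Comparing $t=|\psi|/2$ with $t=\pi/4$ gives $1-\cos\alpha\psi\le(1-\delta)(1-\cos\psi)$. Hence
$$\cos\alpha\psi-\delta\ge(1-\delta)\cos\psi\ge cT\cos\psi .$$
Next, $\cos((1-\alpha)\psi)\ge\sin(\pi\alpha/2)=\bar\delta$, so
$$-\operatorname{Re}\big(cw^{1-\alpha}(e^{\mathrm i\alpha\psi}-\delta)\big)\ge cT(\delta\bar\delta-\cos\psi).$$
Finally, $\delta^2|\xi|^2\le4\delta^2c^2T+12|\xi'|$. Substituting these three bounds in (8), and using $4c\le\bar\delta$, yields
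$$\bar\delta^2N_0\ge2\delta^2\bar\delta cT-4\delta^2c^2T-16|\xi'|\ge\delta^2\bar\delta cT-32|w|-16c_2A .$$
Since $|w|\le Tw_0^\alpha$, it follows that $N_0\ge\frac12\delta^2cT-\delta A$. Therefore
$$N\ge N_0+2\delta A-\tfrac12\delta^2cT\ge\delta A .$$

**Conclusion.** We have $\int A\|\hat v\|^2=\mu\lambda\int|w|^\alpha\|\hat u\|^2\ge\frac12c_2\mu^2X^2$. By (7),
$$\tfrac12\delta c_2\mu^2X^2\le2HLX+H^2 .$$
Thus $X=\mathcal O_\delta(\kappa H/\mu)=\mathcal O_\delta(\kappa^2\|u^0\|/\sqrt\beta)$. The theorem follows from $\mathbb E\|u^R\|^2\le r^RX^2$. ∎

## C PROOF OF THEOREM 5.1

The notation in this appendix is independent of Appendix B. Let $\alpha=1/\gamma(\delta)$, and define $r\in[1/2,1)$ by $(1-r)^\alpha=6/(\bar\delta\kappa)$. Take $q=r^2$ for part (a) and $q=r$ for part (b). Set
$$b=\sqrt{\frac{r/q-1}{1-rq}},\qquad\nu=b\,\bar\delta\,(1-rq)^\alpha .\tag{9}$$
In part (b), $b=\nu=0$. In part (a), $b^2=1/(r+r^2+r^3)\in[1/3,8/7]$, so $3/\kappa\le\nu\le2$.

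We will choose a small $\varepsilon>0$ and then large integers $K$, $N$ and $m$, in that order.

**The chain.** Let $S$ be the cyclic shift on $\mathbb R^{\{-N,\dots,N\}}$, with $(Sy)_t=y_{t-1}$. Define the commuting real circulant matrices
$$J=I-rS^{\mathsf T},\qquad|J|=(J^{\mathsf T}J)^{1/2},\qquad A=|J|^{\alpha-1}J,\qquad W=\bar\delta\,J^{\alpha-1}|J|^{1-\alpha},$$
using principal powers. The singular values of $A$ lie in $[(1-r)^\alpha,2]$.

The eigenvalues of $W$ have the form $\bar\delta e^{\mathrm i\varphi}$, where
$$|\varphi|\le(1-\alpha)\arcsin r<(1-\alpha)\pi/2=\arccos\bar\delta .$$
Since $|\bar\delta e^{\mathrm i\varphi}-1|^2=1+\bar\delta^2-2\bar\delta\cos\varphi$ and $W$ is normal, $\|W-I\|\le\delta'$ for some $\delta'<\delta$ independent of $N$. Moreover,
$$WA=\bar\delta J^\alpha,\qquad WA^{\mathsf T}=\bar\delta J^{\alpha-1}(I-rS).\tag{10}$$
Both matrices are series in $(S^{\mathsf T})^k$, $k\ge-1$, with absolutely summable coefficients independent of $N$. Apart from wrap-around, the distorted couplings therefore advance by at most one index.

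**The game.** Draw independent uniform unit vectors $\xi_t\in\mathbb R^m$, for $-N\le t\le N$. Let $U$ be the isometry $y\mapsto(y_t\xi_t)_t$, and define
$$\mathbf A=I+U(A-I)U^{\mathsf T},\qquad\mathbf W=I+U(W-I)U^{\mathsf T}.$$
Let $y_t=q^t$ for $t\ge0$ and $y_t=0$ otherwise. Put $x_1^\star=Uy$, $x_2^\star=-bUy$ and $u_i=x_i-x_i^\star$. The objectives are
$$f_1=-f_2=\frac\nu2\|u_1\|^2+\langle u_1,\mathbf Au_2\rangle-\frac\nu2\|u_2\|^2 .$$
Then $F=(\nu u_1+\mathbf Au_2,\ \nu u_2-\mathbf A^{\mathsf T}u_1)$ is $\nu$-strongly monotone, and
$$\|F\|^2=\nu^2\|u\|^2+\|\mathbf Au_2\|^2+\|\mathbf A^{\mathsf T}u_1\|^2 .\tag{11}$$
The game thus belongs to the required class, with $L=3$ and $\mu=3/\kappa$.

**Ideal reports.** Let $G=(\nu u_1+\mathbf W\mathbf Au_2,\ \nu u_2-\mathbf W\mathbf A^{\mathsf T}u_1)$. Then
$$\|G_1-F_1\|\le\delta'\|\mathbf Au_2\|,\qquad\|G_2-F_2\|\le\delta'\|\mathbf A^{\mathsf T}u_1\| .\tag{12}$$
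Writing $j$ for the opponent of player $i$, we have
$$G_i=\nu x_i+(-1)^jx_j+U\big(E_iU^{\mathsf T}x_j+h_i\big),$$
where
$$E_1=WA-I,\quad E_2=I-WA^{\mathsf T},\quad h_1=bWAy-\nu y,\quad h_2=\nu by+WA^{\mathsf T}y .$$
In particular, $\|E_i\|\le3$.

As $N\to\infty$, the vectors $WAy$ and $WA^{\mathsf T}y$ converge in $\ell^2(\mathbb Z)$. By (10), their limiting entries at $t\ge1$ are
$$\bar\delta(1-rq)^\alpha q^t\qquad\text{and}\qquad\bar\delta(1-rq)^{\alpha-1}(1-r/q)\,q^t .$$
By (9), the limits of $h_1$ and $h_2$ vanish at every $t\ge1$.

Let $\Pi_p$ be the projection onto the indices $I_p=\{-pK,\dots,p-1\}$, with $I_0$ empty. For $K$ and then $N$ sufficiently large, and all $p<R$,
$$\|(I-\Pi_{p+1})E_i\Pi_p\|\le\varepsilon,\qquad\|(I-\Pi_{p+1})h_i\|\le\varepsilon\|x_j^\star\|,\qquad\|(I-\Pi_R)y\|\ge\tfrac34q^R\|y\| .\tag{13}$$
The first bound holds because $(S^{\mathsf T})^k$ maps $I_p$ into $I_{p+1}$ for $-1\le k\le K$. The second also holds when $x_2^\star=0$, since then $h_1=0$.

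**Truncated reports.** Consider the run in which the server receives
$$g_i^p=\nu x_i^p+(-1)^jx_j^p+U\Pi_{p+1}\big(E_i\Pi_pU^{\mathsf T}x_j^p+h_i\big).$$
By induction, $x^p$ depends only on the seed and on $(\xi_t)_{t\in I_p}$. Conditionally on these,
$$\mathbb E\|(I-\Pi_p)U^{\mathsf T}x_j^p\|^2\le\|x_j^p\|^2/m .$$
Take $m\ge20(R+1)/\varepsilon^2$. By Markov's inequality and a union bound, with probability at least $9/10$,
$$\|(I-\Pi_p)U^{\mathsf T}x_j^p\|\le\varepsilon\|x_j^p\|\qquad\text{for all }p\le R\text{ and }j=1,2 .\tag{14}$$

Suppose (14) holds and $\varepsilon\le q^R/8$. Applying $(I-\Pi_p)U^{\mathsf T}$ to $u_j^p$ and using (13) gives
$$\|u_j^p\|\ge\tfrac34q^R\|x_j^\star\|-\varepsilon\big(\|u_j^p\|+\|x_j^\star\|\big).$$
Therefore
$$\|u_j^p\|\ge\tfrac12q^R\|x_j^\star\|\qquad\text{for all }p\le R .\tag{15}$$

It remains to check that the reports are admissible. By (13)–(15),
$$\|g_i^p-G_i(x^p)\|\le4\varepsilon\|x_j^p\|+\varepsilon\|x_j^\star\|\le14\varepsilon q^{-R}\|u_j^p\| .$$
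Choose $\varepsilon$ so that also $14\varepsilon q^{-R}\le(\delta-\delta')(1-r)^\alpha$. The singular values of $\mathbf A$ are at least $(1-r)^\alpha$, so (12) yields
$$\|g_1^p-F_1(x^p)\|\le\delta\|\mathbf Au_2^p\|,\qquad\|g_2^p-F_2(x^p)\|\le\delta\|\mathbf A^{\mathsf T}u_1^p\| .\tag{16}$$
By (11), this implies drift level $\delta$. When $\nu=0$, it is exactly the per-player bound in part (b).

Let the actual reports be the truncated ones whenever (16) holds, and the exact gradients otherwise. These reports are always admissible, and on the event (14) the two runs coincide. By averaging, there is a fixed choice of $(\xi_t)$ for which (14) has probability at least $9/10$ over the seed. On that event, (15) gives
$$\|x^R-x^\star\|^2\ge\tfrac14q^{2R}\|x^\star\|^2\ge\tfrac14e^{-8(1-r)R}\|x^0-x^\star\|^2,$$
where we used $q\ge r^2$ and $\log r\ge-2(1-r)$. Substituting $1-r=(6/(\bar\delta\kappa))^{\gamma(\delta)}$ completes the proof. ∎
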